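\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=1in]{geometry}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\hth}{\widehat\theta_T}
\newcommand{\tX}{\widetilde X}
\newcommand{\tY}{\widetilde Y}
\newcommand{\tV}{\widetilde V}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofstart}{\noindent{\bf Proof.} }
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}
\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
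\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Large and moderate deviations of least squares estimators\\[1mm]
for a subcritical affine two factor model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand{\thefootnote}{}
\footnote{\textit{2020 Mathematics Subject Classifications\/}: 62F12, 60F10, 60J60.}
\footnote{\textit{Key words and phrases\/}: affine process, least squares estimator,
large deviations, moderate deviations.}

\begin{abstract}
We determine how often the least squares estimator underestimates the mean reversion
in a subcritical affine two factor model observed on $[0,T]$. The estimator satisfies a
large deviation principle with speed $\sqrt T$, although overestimation is exponentially
rare in $T$. The rate of obtaining the wrong sign is given by a zero of a Bessel function.
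We also describe all moderate deviations. They are Gaussian on the right, while on the left
they cease to be Gaussian at a threshold of order $T^{-1/3}$.
\end{abstract}

\section{Introduction}

The subject of this paper is the affine two factor model
\begin{align}\label{SDE}
 \begin{cases}
  \dd Y_t=(a-bY_t)\,\dd t+\sqrt{Y_t}\,\dd L_t,\\
  \dd X_t=(m-\theta X_t)\,\dd t+\sqrt{Y_t}\,\dd B_t,
 \end{cases}\qquad t\geq0,
\end{align}
driven by independent standard Wiener processes $L$ and $B$. Throughout, $a,b,\theta>0$,
$m\in\RR$, and the initial value $(y_0,x_0)\in[0,\infty)\times\RR$ is deterministic.
The Feller condition $a\geq1/2$ is not assumed.

With $\overline X_T:=T^{-1}\int_0^TX_t\,\dd t$, the least squares estimator (LSE) of
$(m,\theta)$ studied by Barczy, D\"oring, Li and Pap \cite{BDLP} is
\begin{equation}\label{LSE}
 \hth:=-\frac{\int_0^T(X_t-\overline X_T)\,\dd X_t}{\int_0^T(X_t-\overline X_T)^2\,\dd t},
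 \qquad \widehat m_T:=\frac{X_T-X_0}{T}+\hth\overline X_T .
\end{equation}
By their Theorems 6.2 and 8.3, it is strongly consistent, and $\sqrt T(\hth-\theta)$ is
asymptotically normal. The limit variance simplifies to
\[
 \sigma^2:=2\theta+\frac{2\theta^2}{a(b+2\theta)}.
\]
For $b>0$, the sign of $\theta$ decides whether the model is subcritical, see
\cite[Definition 2.4]{BDLP}. So it is natural to ask how likely the LSE is to misclassify
a subcritical model and, more generally, how far into the tails its normal approximation
extends.

The probability of misclassification turns out not to be exponentially small in $T$.
We prove that
\begin{equation}\label{sign}
 \lim_{T\to\infty}\frac1{\sqrt T}\log\PP(\hth\leq0)=-2\theta j\sqrt{\frac ab},
\end{equation}
where $j$ is the first positive zero of the Bessel function $J_{b/(2\theta)-1}$.
For $b=\theta$ the limit is $-\pi\sqrt{a\theta}$. This is one case of our main result,
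Theorem \ref{main}: for every bounded $\delta=\delta_T$ with $\sqrt T\delta\to\infty$,
\begin{equation}\label{left}
 -\log\PP(\hth\leq\theta-\delta)\sim
 \min_{0\leq s\leq\delta}\left\{\frac{T(\delta-s)^2}{2\sigma^2}
   +2\sqrt{\frac{aTs}{b\theta\,\Lambda(\theta-\delta)}}\right\},
\end{equation}
where $\Lambda$ is the value of the variational problem \eqref{Lambda}. The first term is
the cost of a Gaussian fluctuation, and the second is the cost of one burst of volatility.
Formula \eqref{left} yields a large deviation principle (LDP) with speed $\sqrt T$ for
$(\widehat m_T,\hth)$, and the exact threshold, of order $T^{-1/3}$, at which the left
tail stops being Gaussian. The right tail stays Gaussian in the whole moderate range.
Finally, an underestimation of fixed size comes with a value $|X_T|$ of order at least
$\sqrt T$. Thus the burst is attached to the end of the observation interval.

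Limit laws for estimators in more general affine models can be found in Bolyog and Pap
\cite{BP} and Ben Alaya et al.\ \cite{BDF}. If the volatility is constant, then the LSE is
the maximum likelihood estimator (MLE) of an Ornstein--Uhlenbeck process. It then satisfies
an LDP with speed $T$, see Florens-Landais and Pham \cite{FP} and Bercu and Richou
\cite{BR}, and it has Gaussian moderate deviations, see Guillin and Liptser \cite{GL}.
For the MLE in the Cox--Ingersoll--Ross and Heston models, see du Roy de Chaumaray
\cite{dR1}, \cite{dR2}. We know of no earlier large deviation result for \eqref{LSE}.

The closest results concern time averages of one-dimensional diffusions. Nickelsen and
Touchette \cite{NT} found sublinear speeds for powers of an Ornstein--Uhlenbeck process,
and proofs were given by Bazhba et al.\ \cite{BBLZ} and Ferr\'e \cite{Fer}. Smith
\cite{Smi} derived the crossover to the Gaussian regime by physical arguments. The form of
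the minimum in \eqref{left} goes back to Nagaev \cite{Nag} for independent summands, see
also Brosset et al.\ \cite{BKLP}. These results do not cover \eqref{LSE}: here the
diffusion is two-dimensional and degenerates at $Y=0$, and the terminal value $X_T$
changes the rate function. We condition on $Y$ and study the spectrum of a random
quadratic form. The role of outlying eigenvalues for Gaussian quadratic forms is known
from Bercu et al.\ \cite{BGR}. The use of isoperimetry for tails of homogeneous Gaussian
functionals is due to Borell, see Ledoux \cite{Led}.

The paper is organized as follows. Section \ref{prel} introduces $\Lambda$ and recalls two
classical tools. In Section \ref{red} we reduce the problem to a quadratic form, whose
eigenvalues and tails are studied in Sections \ref{eig} and \ref{quad}. Sections \ref{dev}
and \ref{loc} contain the theorems on the LSE. The variational problem is examined in the
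Appendix.

\section{Preliminaries}\label{prel}

We put
\[
 \beta:=\frac b2,\qquad v:=\frac a{2b\theta},\qquad
 \gamma:=\frac{a}{b(b+2\theta)}\left(\frac{2a+1}{2b}+\frac a{2\theta}\right),
 \qquad\text{so that}\qquad \sigma^2=\frac\gamma{v^2}.
\]
The $L^p$-norm is $\|\cdot\|_p$, the $L^2$ inner product is $\langle\cdot,\cdot\rangle$,
and $\cY$ is the $\sigma$-algebra generated by $Y$. We abbreviate $\int_0^Tf_t\,\dd t$ by
$\int f$. Limits are taken along arbitrary sequences $T\to\infty$, and always $T\geq2$.
The real variable $c$ stays in a bounded set. By $C$ we denote positive constants which
may change from line to line and may depend on this set, the parameters and the initial
value. For $1\leq x\leq T$, an estimate is said to hold \emph{at level $x$} if it fails
with probability at most $C\ee^{-x}$.

For $u$ in the Sobolev space $H^1(-\infty,0)$, let
\begin{equation}\label{energy}
 \cE(u):=\int_{-\infty}^0(u'+\beta u)^2\,\dd t
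       =\int_{-\infty}^0(u'^2+\beta^2u^2)\,\dd t+\beta u(0)^2 .
\end{equation}
Since $u(t)=\int_{-\infty}^t\ee^{-\beta(t-s)}(u'+\beta u)(s)\,\dd s$, we have
\begin{equation}\label{sup}
 bu(t)^2\leq\int_{-\infty}^t(u'+\beta u)^2\,\dd s,\qquad t\leq0 .
\end{equation}
Let $G_c$ be the bounded operator on $L^2(-\infty,0)$ with kernel
\[
 G_c(s,t):=\frac c\theta\,\ee^{-\theta|s-t|}+\Big(1-\frac c\theta\Big)\ee^{\theta(s+t)} .
\]
By Fubini's theorem,
\begin{equation}\label{form}
 \langle f,G_cf\rangle=\varphi(0)^2+2c\int_{-\infty}^0\varphi^2\,\dd t,
 \qquad\text{where}\quad \varphi(t):=\int_{-\infty}^t\ee^{-\theta(t-s)}f(s)\,\dd s .
\end{equation}
We fix a bound $K$ for the operator norms of the $G_c$, and define
\begin{equation}\label{Lambda}
 \Lambda(c):=\sup\big\{\langle uh,G_c(uh)\rangle:\ \cE(u)\leq1,\ \|h\|_2\leq1\big\}.
\end{equation}
This is finite by \eqref{sup}, and positive since the kernel is continuous with
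$G_c(0,0)=1$. By \eqref{form}, $\Lambda$ is non-decreasing and convex, hence continuous.

The first tool is the comparison theorem, see Karatzas and Shreve
\cite[Proposition 5.2.18]{KS}: for a given $L$, the solution $Y$ is almost surely
non-decreasing in $a$ and in the initial value. Fix an integer $d\geq4a$, and let
$\dd U_t=-\beta U_t\,\dd t+\frac12\,\dd W_t$, where $W$ is a $d$-dimensional standard
Wiener process and $U_0$ is deterministic with $|U_0|^2=y_0$. Then $|U|^2$ has the law of
$Y$ with $a$ replaced by $d/4$. Hence every non-decreasing functional of $\sqrt Y$ is
stochastically dominated by the same functional of $|U|$.

The second tool is the Gaussian isoperimetric inequality, see Ledoux \cite[Chapter 4]{Led}.
It implies that a closed set of Wiener measure at least $1/2$, enlarged by the
Cameron--Martin ball of radius $\sqrt{2x}$, has measure at least $1-\ee^{-x}$.
For $U$ this reads as follows.

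\begin{Thm}\label{iso}
Let $\cK\subset C([0,T],\RR^d)$ be closed with $\PP(U\in\cK)\geq1/2$, and let $x>0$.
With probability at least $1-\ee^{-x}$, there is an absolutely continuous $g$ such that
$U-g\in\cK$, $g(0)=0$ and $\int|g'+\beta g|^2\leq x/2$.
\end{Thm}

For such a $g$, the function $u:=|g(T+\cdot)|$, extended by zero to $(-\infty,0]$,
satisfies $\cE(u)\leq x/2$ by \eqref{energy}. In particular,
$\|g\|_\infty^2+\|g\|_2^2\leq Cx$. For the theorems of Schilder and G\"artner--Ellis and
other standard facts on LDPs we refer to Dembo and Zeitouni \cite{DZ}.

\section{Reduction to a quadratic form}\label{red}

Let
\[
 Z_t:=\int_0^t\ee^{-\theta(t-s)}\sqrt{Y_s}\,\dd B_s,\qquad
 V_t:=\EE(Z_t^2\,|\,\cY)=\int_0^t\ee^{-2\theta(t-s)}Y_s\,\dd s .
\]
Then $\tX_t:=X_t-m/\theta=Z_t+\tX_0\ee^{-\theta t}$.

\begin{Lem}\label{linear}
At level $x$ we have
\[
 Y_T+V_T+|Z_T|+\Big|\int_0^T\ee^{-\theta t}Z_t\,\dd t\Big|\leq Cx,\qquad
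 \Big|\int Z\Big|+\Big|\int Y-\frac{aT}b\Big|\leq C\sqrt{xT}.
\]
\end{Lem}

\proofstart
Let $k:[0,T]\to[0,b^2/2]$ be measurable, and let
$p(t):=\int_t^T\ee^{-\beta(s-t)}k(s)\,\dd s\in[0,b]$. It\^o's formula for $p(t)Y_t$ gives
\[
 \int kY=p(0)y_0+a\int p+\int_0^Tp\sqrt Y\,\dd L-\beta\int pY .
\]
As $\beta p\geq p^2/2$, the exponential of the last two terms has expectation at most $1$.
So $\EE\exp\int kY\leq C\exp(C\int k)$.

Now let $N$ be the integral over $[0,T]$ of $\phi\sqrt Y$ with respect to $L$ or $B$,
where $\phi$ is deterministic and $|\phi|\leq1$. For $|\tau|\leq b/2$, the Cauchy--Schwarz
inequality yields
\[
 \EE\ee^{\tau N}\leq\Big(\EE\exp\Big(2\tau^2\int\phi^2Y\Big)\Big)^{1/2}
 \leq C\exp(C\tau^2\|\phi\|_2^2).
\]
Taking $|\tau|=\min(b/2,\sqrt x/\|\phi\|_2)$, we get $|N|\leq C(x+\sqrt x\|\phi\|_2)$ at
level $x$. We have $Y_t=\EE Y_t+\int_0^t\ee^{-b(t-s)}\sqrt{Y_s}\,\dd L_s$ and
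$\EE Y_t=a/b+O(\ee^{-bt})$. So, by the stochastic Fubini theorem, each of the six
variables is a constant multiple of such an $N$, up to a bounded deterministic term.
Here $\|\phi\|_2\leq C$ for the first four variables, and $\|\phi\|_2\leq\sqrt T$ for the
last two.
\proofend

The quadratic variation $\int Y$ of $X$ is positive, so the denominator in \eqref{LSE} is
positive almost surely. Hence $c-\hth$ has the sign of
\[
 D_T(c):=2(c-\hth)\int(X-\overline X_T)^2 .
\]
Put $S_T(c):=Z_T^2+2c\int Z^2$ and $Q_T(c):=S_T(c)-\EE(S_T(c)\,|\,\cY)$.
Since $2\theta\int V=\int Y-V_T$,
\begin{equation}\label{centre}
 S_T(c)-\int Y=Q_T(c)-\frac{\theta-c}\theta\Big(\int Y-V_T\Big).
\end{equation}

\begin{Lem}\label{reduction}
At level $x$ we have $|D_T(c)-S_T(c)+\int Y|\leq Cx$ and
\[
 \big|D_T(c)-Q_T(c)+2v(\theta-c)T\big|\leq C\big(x+|\theta-c|\sqrt{xT}\big).
\]
\end{Lem}

\proofstart
Let $e_T:=\overline X_T-m/\theta$. From \eqref{LSE} and
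$2\int_0^T\tX\,\dd\tX=\tX_T^2-\tX_0^2-\int Y$ we obtain
\[
 D_T(c)=\tX_T^2+2c\int\tX^2-\int Y-\tX_0^2-2e_T(\tX_T-\tX_0)-2cTe_T^2 .
\]
By Lemma \ref{linear}, $|e_T|\leq C\sqrt{x/T}$, and the last three terms are $O(x)$.
Replacing $\tX$ by $Z$ in the first two terms causes an error of at most
$C(1+|Z_T|+|\int_0^T\ee^{-\theta t}Z_t\,\dd t|)\leq Cx$. This proves the first estimate.
The second follows from \eqref{centre} and Lemma \ref{linear}.
\proofend

For a continuous $\rho\geq0$ on $[0,T]$, let $A(\rho)$ be the operator on $L^2(0,T)$ with
kernel $\rho(s)G_c(s-T,t-T)\rho(t)$. Given $\cY$, the process $B$ is a standard Wiener
process, and by \eqref{form}, $Q_T(c)$ is the double Wiener integral of the kernel of
$A(\sqrt Y)$. So, in computing its distribution, we may write
\begin{equation}\label{chaos}
 Q_T(c)=\sum_i\lambda_i(\xi_i^2-1),
\end{equation}
where the $\lambda_i$ are the eigenvalues of $A(\sqrt Y)$, and the $\xi_i$ are independent
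standard normal variables, independent of $\cY$.

\section{Asymptotic behaviour of the eigenvalues}\label{eig}

Let $\lambda(\rho):=\sup_{\|h\|_2\leq1}\langle h,A(\rho)h\rangle$ and
$\lambda_*:=\lambda(\sqrt Y)$. If $\lambda_*>0$, then it is the largest $\lambda_i$.
The quantity $\lambda(\rho)$ is non-decreasing in $c$ by \eqref{form}. It is also
non-decreasing in $\rho$, since the set $\{\rho h:\|h\|_2\leq1\}$ grows with $\rho$.
Further,
\begin{equation}\label{lip}
 |\lambda(\rho_1)-\lambda(\rho_2)|
 \leq K\|\rho_1-\rho_2\|_\infty(\|\rho_1\|_\infty+\|\rho_2\|_\infty).
\end{equation}
The next lemma identifies the exponential tail of $\lambda_*$.

\begin{Lem}\label{top}
Let $c\in\RR$.

\noindent{\rm(i)} If $0<\alpha<2/\Lambda(c)$, then
$\EE\ee^{\alpha\lambda_*}\leq T^{C_\alpha}$ with some $C_\alpha$ not depending on $T$.

\noindent{\rm(ii)} If $\alpha>2/\Lambda(c)$, then there are $T_0$ and $r_0$ such that
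$\PP(\lambda_*\geq r)\geq\ee^{-\alpha r}$ for all $T\geq T_0$ and $r\geq r_0$.
\end{Lem}

\proofstart
(i) The suprema of $|U|$ over unit intervals have uniformly Gaussian tails. So Theorem
\ref{iso} applies to $\cK=\{f:\|f\|_\infty\leq C\sqrt{\log T}\}$. For the function $g$ that
it provides, $\lambda(|g|)\leq\Lambda(c)x/2$ by \eqref{Lambda}. By \eqref{lip}, for all
$\varepsilon,x>0$, with probability at least $1-\ee^{-x}$,
\[
 \lambda(|U|)\leq\frac{\Lambda(c)}2x+C\big(\sqrt{x\log T}+\log T\big)
 \leq\Big(\frac{\Lambda(c)}2+\varepsilon\Big)x+C_\varepsilon\log T .
\]
Choose $\varepsilon$ with $\alpha(\Lambda(c)/2+\varepsilon)<1$, integrate this tail bound,
and use that $\lambda(|U|)$ dominates $\lambda_*$ stochastically.

(ii) By homogeneity, there are $u$ and $h$ with $\|h\|_2\leq1$,
$\langle uh,G_c(uh)\rangle>1$ and $2\cE(u)<\alpha$. Moving the sign of $u$ to $h$, we may
assume $u\geq0$. After truncating $h$ and adding a small multiple of $\ee^{\beta t}$ to
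$u$, we may assume that $h$ is supported in some $[-\ell,0]$ and that $u>0$.
Put $u_0:=u(-\ell)$.

Let $Y'$ solve the first equation of \eqref{SDE} on $[T-\ell,T]$ with
$Y'_{T-\ell}=ru_0^2$, and let $\rho_t:=(Y'_{T+t}/r)^{1/2}$ for $t\in[-\ell,0]$.
This process is independent of $Y_{T-\ell}$. Choose $0<\eta<\frac12\min_{[-\ell,0]}u$ so
small that $\sup_{[-\ell,0]}|\rho-u|\leq\eta$ implies
$\langle\rho h,G_c(\rho h)\rangle\geq1$. By the comparison theorem and the monotonicity of
$\lambda$,
\begin{equation}\label{product}
 \PP(\lambda_*\geq r)\geq\PP(Y_{T-\ell}\geq ru_0^2)\,
 \PP\Big(\sup_{[-\ell,0]}|\rho-u|\leq\eta\Big).
\end{equation}
Let $T\geq T_0>\ell$. Comparison with the solution started from $0$ shows that
$Y_{T-\ell}$ stochastically dominates the Gamma law with shape $2a$ and rate
$b_0:=2b/(1-\ee^{-b(T_0-\ell)})$. So the first factor in \eqref{product} is at least
$\exp(-r(b_0u_0^2+o(1)))$ as $r\to\infty$, uniformly in $T\geq T_0$.

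As long as $\rho$ is positive,
\[
 \dd\rho_t=\Big(\frac{4a-1}{8r\rho_t}-\beta\rho_t\Big)\dd t+\frac{\dd L_{T+t}}{2\sqrt r}.
\]
Suppose that $(L_{T+t}-L_{T-\ell})/(2\sqrt r)$ stays within $\eta\ee^{-\beta\ell}/2$ of
$\int_{-\ell}^t(u'+\beta u)\,\dd s$. Up to the first time that $|\rho-u|=\eta$, Gronwall's
lemma gives $|\rho-u|\leq\eta/2+O(1/r)$. So for large $r$ there is no such time.
By Schilder's theorem, the second factor in \eqref{product}, which does not depend on $T$,
is at least $\exp(-r(2\int_{-\ell}^0(u'+\beta u)^2\,\dd t+o(1)))$. Finally, by \eqref{sup},
\[
 2bu_0^2+2\int_{-\ell}^0(u'+\beta u)^2\,\dd t\leq2\cE(u)<\alpha,
\]
and it remains to take $T_0$ so large that $b_0$ is close enough to $2b$.
\proofend

To describe the other eigenvalues, we truncate the volatility. For $R\geq1$ let
\[
 \tY:=Y\wedge R,\qquad \Delta:=\int Y\mathbf 1_{\{Y\geq R\}},\qquad
 H(y):=\int_0^T\!\!\int_0^T\ee^{-2\theta|s-t|}y_sy_t\,\dd s\,\dd t .
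\]

\begin{Lem}\label{trunc}
At level $x$, with constants not depending on $R$,
\begin{equation}\label{good}
 \Delta\leq C(x+T\ee^{-R/C}),\qquad
 |H(\tY)-2\gamma T|\leq CR\big(\sqrt{xT}+T\ee^{-R/C}\big).
\end{equation}
\end{Lem}

\proofstart
Let $n(f):=\|(|f|-\sqrt R/2)^+\|_2$, so that $\Delta\leq4n(\sqrt Y)^2$. The Gaussian
vectors $U_t$ have bounded means and covariances, hence $\EE n(U)^2\leq CT\ee^{-R/C}$.
Apply Theorem \ref{iso} to $\cK=\{f:n(f)^2\leq2\EE n(U)^2\}$. Since
$n(U)\leq n(U-g)+\|g\|_2$, the first estimate follows.

Put $\tV_t:=\int_0^t\ee^{-2\theta(t-s)}\tY_s\,\dd s\leq R/(2\theta)$ and
$F(y):=\int_0^y(s\wedge R)\,\dd s\leq Ry$. It\^o's formula, which applies to $F$ because
$F'$ is Lipschitz, gives
\begin{align*}
 b\int Y\tY&=a\int\tY+\frac12\int Y\mathbf 1_{\{Y<R\}}+F(y_0)-F(Y_T)
             +\int_0^T\tY\sqrt Y\,\dd L,\\
 (b+2\theta)\int Y\tV&=\int Y\tY+\frac a{2\theta}\Big(\int\tY-\tV_T\Big)-Y_T\tV_T
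             +\int_0^T\tV\sqrt Y\,\dd L .
\end{align*}
At level $x$, both stochastic integrals have quadratic variation at most
$CR^2\int Y\leq CR^2T$. By the exponential martingale inequality they are
$O(R\sqrt{xT})$ at level $x$. The integrals $\int\tY$ and $\int Y\mathbf 1_{\{Y<R\}}$
differ from $\int Y$ by at most $\Delta$. So Lemma \ref{linear} and the definition of
$\gamma$ give $\int Y\tV=\gamma T+O(R\sqrt{xT}+\Delta)$. To conclude, note that
$H(\tY)=2\int\tY\tV=2\int Y\tV+O(R\Delta)$.
\proofend

Let $E\in\cY$ be the event \eqref{good}. We call $\lambda_i$ \emph{large} if
$\lambda_i>2KR$, and \emph{small} otherwise.

\begin{Lem}\label{bulk}
Let $c$, $R$ and $x$ depend on $T$, with $R\to\infty$ and $R^2x=o(T)$. Then, for large
$T$, we have $\sum_i\lambda_i^2\leq C(T+\Delta^2)$ on $E$. If moreover $c\to\theta$, then
eventually all $\lambda_i$ are non-negative and, uniformly on $E$,
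\[
 \sum_{\lambda_i\ \mathrm{large}}\lambda_i\leq C\Delta,\qquad
 \sum_{\lambda_i\ \mathrm{small}}\lambda_i^2=(2\gamma+o(1))T .
\]
\end{Lem}

\proofstart
On $E$ we have $H(\tY)=(2\gamma+o(1))T$ and $R\Delta=o(T)$. For $s,t\leq0$ we have
$\ee^{\theta(s+t)}\leq\ee^{-\theta|s-t|}$, and therefore
\begin{equation}\label{kernel}
 |G_c(s,t)-\ee^{-\theta|s-t|}|\leq|1-c/\theta|\,\ee^{-\theta|s-t|}.
\end{equation}
As $H$ is a non-negative quadratic form,
$\sum_i\lambda_i^2\leq CH(Y)\leq2C(H(\tY)+\Delta^2)$. This is the first claim.

Let $c\to\theta$. Once $c\geq0$, the operators $A(\sqrt Y)$ and $A(\tY^{1/2})$ are
non-negative by \eqref{form}. List their eigenvalues $\lambda_i$ and $\mu_i$ in decreasing
order. The second operator arises from the first by multiplication on both sides with a
contraction, so $\mu_i\leq\lambda_i$. Also $\mu_i\leq KR$, and
$\sum_i(\lambda_i-\mu_i)\leq C\Delta$ by Mercer's trace formula. By \eqref{kernel},
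$\sum_i\mu_i^2=(1+o(1))H(\tY)$. If $\lambda_i$ is large, then
$\lambda_i\leq2(\lambda_i-\mu_i)$ and $\mu_i^2\leq KR(\lambda_i-\mu_i)$. If it is small,
then $0\leq\lambda_i^2-\mu_i^2\leq3KR(\lambda_i-\mu_i)$. Summation gives the remaining
claims.
\proofend

\section{Tail behaviour of the quadratic form}\label{quad}

\begin{Pro}\label{tails}
Let $c_T\to c$, and let $z=z_T$ satisfy $z/\sqrt T\to\infty$ and $z=O(T)$. Put
\[
 \Phi_T(z):=\min_{0\leq s\leq1}
 \left\{\frac{(1-s)^2z^2}{8\gamma T}+2\sqrt{\frac{sz}{\Lambda(c)}}\right\}.
\]
{\rm(i)} If $c=\theta$ or $z/T^{2/3}\to\infty$, then
$-\log\PP(Q_T(c_T)\geq z)\sim\Phi_T(z)$.

\noindent{\rm(ii)} If $c=\theta$ and $z=o(T)$, then
$-\log\PP(Q_T(c_T)\leq-z)\sim z^2/(8\gamma T)$.
\end{Pro}

Before the proof, we note that
\begin{equation}\label{scale}
 \Phi_T(z)\leq2\sqrt{z/\Lambda(c)},\qquad
 q^2\Phi_T(z)\leq\Phi_T(qz)\leq\Phi_T(z),\quad 0<q\leq1 .
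\end{equation}
If $z/T^{2/3}\to\infty$, then $\sqrt z=o(z^2/T)$, so the minimizer tends to $1$ and
$\Phi_T(z)\sim2\sqrt{z/\Lambda(c)}$. If $z=O(T^{2/3})$, then $z^2/T=O(\Phi_T(z))$.

\medskip
\proofstart
Write $Q:=Q_T(c_T)=Q'+Q''$, where $Q'$ and $Q''$ collect the terms of \eqref{chaos} with
small and large eigenvalues, respectively. They are independent given $\cY$.
For $w<1/2$ let
\[
 \psi(w):=\log\EE\ee^{w(\xi_1^2-1)}=-w-\tfrac12\log(1-2w).
\]
Since $\psi'(w)=2w/(1-2w)$, we have $\psi(w)\sim w^2$ as $w\to0$, and
$\psi(w)\leq w^2/\eta$ whenever $0<\eta<1$ and $w\leq(1-\eta)/2$. By monotonicity in $c$
and the continuity of $\Lambda$, Lemma \ref{top} remains valid for large $T$ if
$\lambda_*$ is computed with $c_T$ instead of $c$.

\emph{Step 1: the small eigenvalues.} Suppose that $c=\theta$, $R\to\infty$, $R^2x=o(T)$
and $Rz=o(T)$. By Lemma \ref{bulk}, for each $\tau\in\RR$, uniformly on $E$,
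\[
 \log\EE\big(\ee^{\tau zQ'/T}\,\big|\,\cY\big)
 =\sum_{\lambda_i\ \mathrm{small}}\psi(\tau z\lambda_i/T)
 =(2\gamma\tau^2+o(1))\frac{z^2}T .
\]
We apply the G\"artner--Ellis theorem along an arbitrary sequence of paths from the events
$E$. It shows that for each $p>0$, uniformly on $E$,
\begin{equation}\label{gauss}
 -\log\PP(\pm Q'\geq pz\,|\,\cY)\sim\frac{p^2z^2}{8\gamma T}.
\end{equation}

\emph{Step 2: the burst.} In Steps 2 and 3 let $R:=\log^2T$ and $x:=z^{2/3}$. Then Lemma
\ref{bulk} applies, $\Delta\leq Cz^{2/3}$ on $E$, and $1-\PP(E)\leq C\exp(-z^{2/3})$, which
is negligible at speed $\sqrt z$. Let $\cI$ be a $\cY$-measurable set of indices which
contains those of all large eigenvalues, and suppose that
$\sum_{i\in\cI}\lambda_i^2=o(z^{3/2})$ uniformly on $E$. Let $Q^\cI$ be the corresponding
part of \eqref{chaos}. We claim that for each $s>0$,
\begin{equation}\label{burst}
 -\log\PP(\{Q^\cI\geq sz\}\cap E)\sim2\sqrt{sz/\Lambda(c)}.
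\end{equation}

For the upper bound on the probability, fix $0<\eta<1$ and $0<\alpha<2/\Lambda(c)$.
Put $\ell:=\lambda_*+\eta\sqrt z$ and $\tau:=(1-\eta)/(2\ell)$. On $E$,
\[
 \log\PP(Q^\cI\geq sz\,|\,\cY)\leq-\tau sz+\frac{\tau^2}\eta\sum_{i\in\cI}\lambda_i^2
 \leq\alpha\ell-\sqrt{2\alpha(1-\eta)sz}+o(\sqrt z),
\]
where we used $\tau sz+\alpha\ell\geq2\sqrt{\alpha\ell\tau sz}$. By Lemma \ref{top}(i),
$\log\EE\ee^{\alpha\ell}\leq\alpha\eta\sqrt z+o(\sqrt z)$. Take expectations, and then let
$\eta\downarrow0$ and $\alpha\uparrow2/\Lambda(c)$.

For the lower bound, let $r:=\frac12\sqrt{sz\Lambda(c)}$. By Lemma \ref{top}(ii), the event
$E\cap\{\lambda_*\geq r\}$ has probability at least $\exp(-(2/\Lambda(c)+o(1))r)$.
On this event $\lambda_*$ is large, once $T$ is large enough. Given $\cY$, its term in
$Q^\cI$ is at least $(s+\varepsilon)z$ with probability at least
\[
 \PP\big(\xi_1^2\geq1+(s+\varepsilon)z/r\big)
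 =\exp\big(-(1+o(1))(s+\varepsilon)z/(2r)\big).
\]
Independently, by Chebyshev's inequality, the sum of the other terms exceeds
$-\varepsilon z$ with probability at least $1/2$. Since
$2r/\Lambda(c)+sz/(2r)=2\sqrt{sz/\Lambda(c)}$, letting $\varepsilon\downarrow0$ proves
\eqref{burst}.

\emph{Step 3: proof of} (i). Passing to subsequences, it is enough to treat two cases.
If $z/T^{2/3}\to\infty$, then $\sum_i\lambda_i^2\leq C(T+z^{4/3})=o(z^{3/2})$ on $E$, and
\eqref{burst} with all indices and $s=1$ gives the result.

Now let $c=\theta$ and $z=O(T^{2/3})$. Then \eqref{gauss} holds, and \eqref{burst} applies
to $Q''$ by Lemma \ref{bulk}. By conditional independence and the uniformity in
\eqref{gauss}, for fixed $p,s>0$,
\begin{equation}\label{joint}
 -\log\PP(\{Q'\geq pz,\ Q''\geq sz\}\cap E)\sim
 \frac{p^2z^2}{8\gamma T}+2\sqrt{\frac{sz}{\Lambda(c)}} .
\end{equation}
This also holds if exactly one of $p$ and $s$ is zero, provided that the corresponding
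condition is dropped. With this convention, for an integer $n\geq2$, the event
$\{Q\geq z\}\cap E$ is covered by the $n$ events in \eqref{joint} with $s=k/n$ and
$p=(n-1-k)/n$, $0\leq k\leq n-1$. For each of them the right side of \eqref{joint} is at
least $\Phi_T((1-1/n)z)\geq(1-1/n)^2\Phi_T(z)$. Letting $n\to\infty$ after $T\to\infty$
gives the upper bound.

For the lower bound, we may assume that a minimizer in $\Phi_T(z)$ converges to some
$s\in[0,1]$. Use \eqref{joint} with this $s$ and with $p=1-s+\varepsilon$, where
$0<\varepsilon<1$. The event there implies $Q\geq z$. If $s=0$, this is so because
$Q''\geq-C\Delta\geq-\varepsilon z$ on $E$ for large $T$. Hence
$-\log\PP(Q\geq z)\leq(1+o(1))\Phi_T(z)+C\varepsilon z^2/T$, and we let
$\varepsilon\downarrow0$.

\emph{Step 4: proof of} (ii). Let $R:=(T/z)^{1/2}$ and $x:=z/R$. Then $R\to\infty$ and
$R^2x=Rz=o(T)$, so \eqref{gauss} holds. Moreover $z^2/T=o(x)$, so the complement of $E$ is
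negligible. On $E$, the sum of the large eigenvalues is at most $C\Delta=o(z)$. So, for
fixed $0<\varepsilon<1$ and large $T$, on $E$ we have $Q''\geq-\varepsilon z$ and, by
Markov's inequality, $\PP(Q''\leq\varepsilon z\,|\,\cY)\geq1/2$. The assertion follows from
\eqref{gauss} with $p=1\pm\varepsilon$.
\proofend

\section{Large and moderate deviations of least squares estimator}\label{dev}

\begin{Thm}\label{main}
If $a,b,\theta>0$, $m\in\RR$, and $\delta=\delta_T$ is bounded with
$\sqrt T\delta\to\infty$, then
\[
 -\log\PP(\hth\leq\theta-\delta)\sim
 \min_{0\leq s\leq\delta}\left\{\frac{T(\delta-s)^2}{2\sigma^2}
   +2\sqrt{\frac{aTs}{b\theta\,\Lambda(\theta-\delta)}}\right\}
 \qquad\text{as } T\to\infty .
\]
If in addition $\delta\to0$, then
$-\log\PP(\hth\geq\theta+\delta)\sim T\delta^2/(2\sigma^2)$.
\end{Thm}

\proofstart
Passing to subsequences, we may assume that $\delta$ converges. Put $z:=2v\delta T$.
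At any level $x=o(z)$, the error in Lemma \ref{reduction} for $c=\theta\pm\delta$ is at
most $\varepsilon_Tz$ with some $\varepsilon_T\to0$. Thus, with $Q:=Q_T(\theta-\delta)$,
\[
 \PP(Q\geq(1+\varepsilon_T)z)-C\ee^{-x}\leq\PP(\hth\leq\theta-\delta)
 \leq\PP(Q\geq(1-\varepsilon_T)z)+C\ee^{-x}.
\]
Take $x=z^{2/3}$. Either $\delta\to0$ or $z$ is of order $T$, so Proposition
\ref{tails}(i) applies. With \eqref{scale} it gives
$-\log\PP(\hth\leq\theta-\delta)\sim\Phi_T(z)$. This is the first assertion, because
$\gamma=v^2\sigma^2$, $2v=a/(b\theta)$, and $\Lambda$ is continuous and positive.

In the same way, $\PP(\hth\geq\theta+\delta)$ lies between the two probabilities
$\PP(Q_T(\theta+\delta)\leq-(1\pm\varepsilon_T)z)$, up to $C\ee^{-x}$. Taking
$x=\delta^{3/2}T$, we obtain the second assertion from Proposition \ref{tails}(ii).
\proofend

\begin{Thm}\label{LDP}
If $a,b,\theta>0$ and $m\in\RR$, then $\hth$ satisfies an LDP with speed $\sqrt T$ and good
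rate function
\[
 I(c):=2\sqrt{\frac{a(\theta-c)}{b\theta\,\Lambda(c)}}\quad\text{for } c\leq\theta,
 \qquad I(c):=\infty\quad\text{for } c>\theta .
\]
The pair $(\widehat m_T,\hth)$ satisfies an LDP with the same speed. Its good rate function
equals $I(c)$ at the points $(cm/\theta,c)$, and is infinite elsewhere. Moreover,
\eqref{sign} holds, and
\begin{equation}\label{right}
 \limsup_{T\to\infty}\frac1T\log\PP(\hth\geq c)<0,\qquad c>\theta .
\end{equation}
\end{Thm}

\proofstart
If \eqref{right} failed, then $\PP(\hth\geq c)\geq\ee^{-\varepsilon_TT}$ along a sequence,
with $1/T\leq\varepsilon_T\to0$. This contradicts the second part of Theorem \ref{main}
with $\delta=\varepsilon_T^{1/4}$.

For $c<\theta$, Theorem \ref{main} gives $T^{-1/2}\log\PP(\hth\leq c)\to-I(c)$. For $c=0$
this is \eqref{sign}, by Lemma \ref{var}(i). Since $\Lambda$ is continuous and
non-decreasing, $I$ decreases continuously and strictly from $\infty$ to $0$ on
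$(-\infty,\theta]$. A closed set avoiding $\theta$ is contained in two half-lines, so the
upper bound of the LDP follows from the two tail estimates. The lower bound at $\theta$
follows from consistency. At $c<\theta$ it follows from
$\PP(c-\varepsilon<\hth\leq c)\sim\PP(\hth\leq c)$, which holds because
$I(c-\varepsilon)>I(c)$.

Finally, \eqref{LSE} and Lemma \ref{linear} give
$|\widehat m_T-\hth m/\theta|\leq CT^{-1/6}(1+|\hth|)$ at level $T^{2/3}$. Since $I$ is
good, $(\widehat m_T,\hth)$ and $(\hth m/\theta,\hth)$ are exponentially equivalent at
speed $\sqrt T$. The joint LDP follows from \cite[Theorems 4.2.1 and 4.2.13]{DZ}.
\proofend

\begin{Cor}\label{crit}
Let $\kappa:=2\sqrt{a/(b\theta\Lambda(\theta))}$. For every $y>0$,
\[
 \lim_{T\to\infty}T^{-1/3}\log\PP\big(T^{1/3}(\hth-\theta)\leq-y\big)
 =-\min_{0\leq s\leq y}\left\{\frac{(y-s)^2}{2\sigma^2}+\kappa\sqrt s\right\}.
\]
The limit has the Gaussian value $-y^2/(2\sigma^2)$ if and only if
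$y\leq\frac32(\kappa\sigma^2)^{2/3}$. If $b=2\theta$, then $\kappa=4\sqrt{a/3}$.
\end{Cor}

\proofstart
Apply Theorem \ref{main} with $\delta=yT^{-1/3}$. The point $s=0$ is a minimizer if and
only if $\sqrt s\,(2y-s)\leq2\kappa\sigma^2$ on $[0,y]$. The maximum of the left side is
$2(2y/3)^{3/2}$. The last statement follows from Lemma \ref{var}(ii).
\proofend

\begin{Rem}
For known $m$, Barczy et al.\ \cite{BDLP} also consider the LSE
$\widetilde\theta_T:=(m\int X-\int_0^TX\,\dd X)/\int X^2$. Expanding $X=m/\theta+\tX$ as in
Lemma \ref{reduction}, we find at level $T^{2/3}$ that
\begin{align*}
 2(c-\widetilde\theta_T)\int X^2&=X_T^2-x_0^2+2c\int X^2-2m\int X-\int Y\\
 &=Q_T(c)-2\Big(v+\frac{m^2}{\theta^2}\Big)(\theta-c)T+O(T^{5/6}).
\end{align*}
Use Proposition \ref{tails}(i) for fixed $c<\theta$, and part (ii) for
$c_T=\theta+T^{-1/8}$. As in Theorem \ref{LDP}, it follows that $\widetilde\theta_T$
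satisfies an LDP with speed $\sqrt T$ and rate function $(1+2bm^2/(a\theta))^{1/2}I$.
So knowing $m$ does not improve the speed.
\proofend
\end{Rem}

\begin{Rem}
All our asymptotics are logarithmic, and we do not identify the exponential rate in
\eqref{right}. We have closed forms for $\Lambda$ only in the two cases of Lemma \ref{var}.
\proofend
\end{Rem}

\section{Terminal value in case of underestimation}\label{loc}

The variable $X_T$ is bounded in probability. Given an underestimation of fixed size, it
is of order at least $\sqrt T$.

\begin{Thm}
If $a,b,\theta>0$, $m\in\RR$ and $c<\theta$, then there is $\varepsilon>0$ such that
\[
 \limsup_{T\to\infty}\frac1{\sqrt T}
 \log\PP\big(X_T^2\leq\varepsilon T\,\big|\,\hth\leq c\big)<0 .
\]
\end{Thm}

\proofstart
We discard the event, of probability at most $C\exp(-T^{2/3})$, on which Lemma
\ref{linear} or Lemma \ref{reduction} fails at level $T^{2/3}$. Then $\hth\leq c$ and
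$X_T^2\leq\varepsilon T$ imply $2c\int Z^2\geq(a/b-\varepsilon-o(1))T$. For $c\leq0$,
$\varepsilon<a/b$ and large $T$, this is impossible. For $0<c<\theta$ it implies, by
\eqref{centre},
\[
 Q_T(\theta)\geq2\theta\int Z^2-\int Y
 \geq\frac\theta c\big(2v(\theta-c)-\varepsilon-o(1)\big)T .
\]
By Proposition \ref{tails}(i), the rate of this event at speed $\sqrt T$ is
\[
 2\sqrt{\frac{2v(\theta-c)-\varepsilon}{(c/\theta)\Lambda(\theta)}} .
\]
By Lemma \ref{var}(iii), this exceeds $I(c)=2\sqrt{2v(\theta-c)/\Lambda(c)}$ for small
$\varepsilon$.
\proofend

\appendix
\vspace*{5mm}
\noindent{\bf\Large Appendix}

\section{Properties of the variational problem}

For $k>0$ and $u\in H^1(\RR)$ put
$N_k(u):=\int_\RR(u'^2+k^2u^2)\,\dd t=\int_\RR(u'+ku)^2\,\dd t$, and let
\[
 M:=\sup\Big\{\int_\RR u^2q^2\,\dd t:\ N_\beta(u)\leq1,\ N_\theta(q)\leq1\Big\}.
\]

\begin{Lem}\label{var}
{\rm(i)} $\Lambda(0)=(\theta j)^{-2}$, where $j$ is the first positive zero of
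$J_{b/(2\theta)-1}$.

\noindent{\rm(ii)} $\Lambda(\theta)=2\theta M$. If $b=2\theta$, then
$\Lambda(\theta)=3/(8\theta^2)$.

\noindent{\rm(iii)} $\Lambda(c)>(c/\theta)\Lambda(\theta)$ for $0<c<\theta$.
\end{Lem}

\proofstart
(i) Optimizing in $h$, we see that $\Lambda(0)$ is the supremum of
$\int_{-\infty}^0\ee^{2\theta t}u^2\,\dd t$ under $\cE(u)\leq1$. This functional is weakly
continuous on bounded sets of $H^1$, and $\cE(|u|)=\cE(u)$. So there is a maximizer
$u\geq0$. Writing $\cE(\cdot,\cdot)$ for the bilinear form of $\cE$, it satisfies
\[
 \Lambda(0)\,\cE(u,\phi)=\int_{-\infty}^0\ee^{2\theta t}u\phi\,\dd t,
 \qquad\phi\in H^1(-\infty,0).
\]
Take $\phi(t):=J_\nu(j\ee^{\theta t})$ with $\nu:=\beta/\theta$. The identity
$(y^\nu J_\nu(y))'=y^\nu J_{\nu-1}(y)$ shows that $\phi>0$ and $\phi'(0)+\beta\phi(0)=0$.
Bessel's equation reads $-\phi''+\beta^2\phi=\theta^2j^2\ee^{2\theta t}\phi$. Integration
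by parts gives $\cE(u,\phi)=\theta^2j^2\int_{-\infty}^0\ee^{2\theta t}u\phi\,\dd t$.
The last integral is positive, so (i) follows.

(ii) Let $\Gamma$ be the convolution with $\ee^{-\theta|t|}$ on $L^2(\RR)$. It equals
$2\theta(\theta^2-\partial_t^2)^{-1}$, so
$\langle f,\Gamma f\rangle=2\theta\sup\{\langle f,q\rangle^2:N_\theta(q)\leq1\}$.
The restriction of $u\in H^1(\RR)$ satisfies $\cE(u)\leq N_\beta(u)$, with equality if
$u(t)=u(0)\ee^{-\beta t}$ for $t>0$. Optimizing in $h$, we get
\[
 \Lambda(\theta)=2\theta\sup\Big\{\int_{-\infty}^0u^2q^2\,\dd t:\
 N_\beta(u)\leq1,\ N_\theta(q)\leq1\Big\},
\]
which is $2\theta M$ by translation invariance.

If $\beta=\theta$, then the Cauchy--Schwarz inequality allows us to take $u=q$.
The inequality of Sz.-Nagy \cite{SzN} states that
$\|u\|_4^4\leq3^{-1/2}\|u'\|_2\|u\|_2^3$. It gives
$\|u\|_4^4\leq3N_\theta(u)^2/(16\theta^3)$, with equality for $u(t)=1/\cosh(\theta t)$.
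So $M=3/(16\theta^3)$.

(iii) First, $M$ is attained. Indeed, by the Hardy--Littlewood and P\'olya--Szeg\H{o}
rearrangement inequalities, there is a maximizing sequence of non-negative symmetric
decreasing functions. These satisfy $u^2q^2\leq C\min(1,t^{-2})$. A subsequence converges
weakly in $H^1$ and locally uniformly, and by dominated convergence its limit $(u,q)$ is a
maximizer.

Put $f:=u^2q$. The Euler--Lagrange equation for $q$ is $f=M(\theta^2q-q'')$, that is,
$\Gamma f=\Lambda(\theta)q$. For $r>0$ let
\[
 f_r:=f\mathbf 1_{(-\infty,r]},\qquad
 w_r:=\int_{-\infty}^r\ee^{-\theta(r-s)}f(s)\,\dd s>0,\qquad
 \epsilon_r:=\int_r^\infty u^2q^2\,\dd t .
\]
Since $\Gamma$ is non-negative,
\[
 \langle f_r,\Gamma f_r\rangle\geq\langle f,\Gamma f\rangle-2\langle f-f_r,\Gamma f\rangle
 =\Lambda(\theta)(M-2\epsilon_r).
\]
Testing \eqref{Lambda} with $u(r+\cdot)$ and $h=M^{-1/2}(uq)(r+\cdot)$, we obtain
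\[
 M\Lambda(c)\geq\frac c\theta\Lambda(\theta)(M-2\epsilon_r)
 +\Big(1-\frac c\theta\Big)w_r^2 .
\]
It remains to show that $\epsilon_r=o(w_r^2)$ as $r\to\infty$. For $t>r$ we have
$\Lambda(\theta)q(t)=w_r\ee^{-\theta(t-r)}+\Gamma(f-f_r)(t)$. Let $n_r$ be the norm of $q$
in $L^2(r,\infty)$. The operator $\Gamma$ has norm $2/\theta$, and $u$ decreases on
$(0,\infty)$, so
\[
 \Lambda(\theta)n_r\leq\frac{w_r}{\sqrt{2\theta}}+\frac2\theta u(r)^2n_r .
\]
As $u(r)\to0$, we get $n_r=O(w_r)$. Hence $\epsilon_r\leq u(r)^2n_r^2=o(w_r^2)$.
\proofend

\end{document}
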